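\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nosort]{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\tZ}{\tilde{\boldsymbol{Z}}}
\newcommand{\tz}{\tilde{\boldsymbol{z}}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{Generalization Bounds via Conditional $\alpha$-Mutual Information: The Exact Price in Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hellstr\"om and Durisi (2020) showed that generalization bounds depend more favorably on the confidence level when the mutual information is replaced by a higher-order information measure. We determine how many samples are needed to make such a measure small, given a learner whose Shannon information is small. In the conditional mutual information (CMI) setting, passing from the CMI to the conditional $\alpha$-mutual information multiplies the sample size by exactly $r_\alpha=1/(2-2^{1-1/\alpha})$. With any larger factor, every learner can be imitated by one whose conditional $\alpha$-mutual information is at most a constant times one plus the original CMI. For any smaller factor, we construct a problem that is learnable from $n$ samples with CMI at most $2$, but on which every successful learner has conditional $\alpha$-mutual information linear in $n$. No factor suffices for the conditional maximal leakage. Without conditioning, no constant factor suffices at any order: we give threshold problems on which a constant number of samples keeps the $L^t$ norm of the information density at $O(k)$, while bounding any higher moment takes $e^{\Omega(k)}$ samples.
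\end{abstract}

\section{Introduction}
Consider a randomized learner that maps $n$ independent samples from an unknown distribution $P_Z$ to a hypothesis $W$. In the setting of Steinke and Zakynthinou~\cite{SZ}, fair bits $\bS$ select these samples from a supersample $\tZ$ of size $2n$. For a loss with values in $[0,1]$, the average generalization error is then at most $\sqrt{2I(W;\bS|\tZ)/n}$, where $I(W;\bS|\tZ)$ is the conditional mutual information (CMI). If one wants a guarantee for a single draw of $W$ that fails with probability at most $\delta$, the CMI must be divided by $\delta$.

Hellstr\"om and Durisi~\cite{HD} improved this dependence by using stronger information measures. A bound on the $t$th moment of the information density turns $1/\delta$ into $\delta^{-1/t}$, and a bound on the conditional $\alpha$-mutual information turns it into $\log(1/\delta)$. Specifically, for $\alpha>1$, the difference $\widehat{\mathrm{gen}}$ between the test loss and the training loss satisfies~\cite[Sec.~IV-C]{HD}
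\begin{equation}\label{eq:HD}
|\widehat{\mathrm{gen}}|\le\sqrt{\frac2n\left(I_\alpha(W;\bS|\tZ)+\log2+\frac{\alpha}{\alpha-1}\log\frac1\delta\right)}
\end{equation}
with probability at least $1-\delta$. Unlike a validation test, which concerns one loss function, a bound on $I_\alpha$ yields such a guarantee for each bounded loss and each post-processing of $W$.

These results are useful only if the stronger measure can be made small. For a given learner it may be of order $n$ even though the CMI is bounded, but another learner for the same problem might do better. We therefore ask the following question. \emph{If a problem can be solved from $n$ samples with little Shannon information, how many samples are needed to solve it with little higher-order information?}

\paragraph*{Prior Work}
Mutual information bounds originate in~\cite{RZ,XR}. Esposito \textit{et al.}~\cite{EGI} obtained high-probability versions in terms of the $\alpha$-mutual information and the maximal leakage. The conditional measure in~\eqref{eq:HD} is one of those studied by Tomamichel and Hayashi~\cite{TH}; see also~\cite{EWG}. Recently, Liu \textit{et al.}~\cite{LFG} sharpened several of the underlying change of measure inequalities. In these generalization bounds, the learner is fixed.

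On the negative side, Bassily \textit{et al.}~\cite{BMNSY} gave a learner for which the factor $1/\delta$ is necessary, and Haghifam \textit{et al.}~\cite[Rem.~2.4]{HDMR} noted that this example also applies to the CMI. It does not exclude a better learner. Lower bounds that hold for all accurate learners are known for Shannon-type measures, both for thresholds~\cite{LM} and for stochastic convex optimization~\cite{ADHLR}. In the other direction, Hanneke and Wang~\cite{HW} attained the optimal order of the evaluated CMI for VC classes. These results do not compare information measures of different orders.

Closest in spirit to our question are conversions between notions of stability. Bun \textit{et al.}~\cite{Bun} converted between privacy, replicability, and perfect generalization at a polynomial cost in samples. Pradeep \textit{et al.}~\cite{PNG} turned a globally stable learner into one with finite mutual information by releasing only outputs that recur over many runs. Neither method applies to a general learner with small CMI, which may output one of its samples.

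\paragraph*{Contributions}
Our main result, Corollary~\ref{cor:main}, answers the question in the CMI setting. The sample size must be multiplied by
\begin{equation}\label{eq:r}
r_\alpha=\frac1{\theta_\alpha},\qquad \theta_\alpha=2-2^{1-1/\alpha}.
\end{equation}
For every $r>r_\alpha$, an $n$-sample learner with CMI at most $\kappa$ can be imitated, to any fixed accuracy in total variation, by a learner with $\lceil rn\rceil$ samples and $I_\alpha=O(\kappa+1)$. For every $r<r_\alpha$, there are problems that can be solved with CMI at most $2$, but on which every successful learner with $rn$ samples has $I_\alpha=\Omega(n)$. Thus, in the worst case over problems of bounded CMI, the best guarantee obtainable from~\eqref{eq:HD} drops at $r_\alpha$ from a constant to $O(\sqrt{\log(2/\delta)/n})$. For example, $r_2=1+1/\sqrt2$. Since $r_\alpha\to1$ as $\alpha\to1$, an arbitrarily small fraction of additional data already yields a logarithmic dependence on $1/\delta$. We also show that no amount of data suffices for the conditional maximal leakage.

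The conditioning is essential. In Theorem~\ref{thm:standard}, we show that the dependence $\delta^{-1/t}$ in the unconditional moment bounds of~\cite{HD} cannot be improved by changing the learner, unless the sample size is exponential in the information.

The imitating learner runs the original one on a random subsample, and releases the result only if it reveals little about which subsample was used. Testing before releasing is an idea of Dwork and Lei~\cite{DL}. The difficulty is that the test looks at all the data, so that its outcome must be analyzed against a new supersample. We do this through a tensorizing inequality, Theorem~\ref{thm:ineq}, in which the constant $\theta_\alpha$ appears. It is related to hypercontractivity for the erasure channel~\cite{NW}, but it also exploits the independence of the two members of each supersample pair.

\section{Preliminaries}\label{sec:prelim}
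This section fixes the notation and collects the standard facts that we use. Logarithms are natural, and all spaces are standard Borel. Throughout, $\alpha>1$ and $\beta=1-1/\alpha$, so that $\theta_\alpha=2-2^\beta\in(0,1)$.

\paragraph*{The Two Settings}
An $n$-sample learner is a Markov kernel $A(\cdot|\bz)$ from $\cZ^n$ to $\cW$. In the \emph{standard setting}, its input is $\bZ\sim P_Z^n$. In the \emph{CMI setting}, $\tZ\sim P_Z^{2n}$ is arranged in $n$ pairs, and an independent uniform $\bS\in\{0,1\}^n$ selects one member of each pair. The selected samples form the input $\bZ(\bS)$. We call the others ghost samples. The population loss of $w$ is $\E_{P_Z}[\ell(w,Z)]$.

\paragraph*{Information Measures}
The information density and its conditional version are
\[
\imath(W,\bZ)=\log\frac{dP_{W|\bZ}}{dP_W}(W),\qquad
\imath(W,\bS|\tZ)=\log\frac{dP_{W|\tZ\bS}}{dP_{W|\tZ}}(W).
\]
We write $\sI(A,P_Z)=I(W;\bS|\tZ)$. For a nonnegative function $g$ of $\bS$, let $\|g\|_\alpha=\E_{P_{\bS}}^{1/\alpha}[g^\alpha]$. The conditional $\alpha$-mutual information in~\eqref{eq:HD} is
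\begin{equation}\label{eq:Ialpha}
\sI_\alpha(A,P_Z)=\frac1{\alpha-1}\log\E\big[\Phi(\tZ)^\alpha\big],\qquad
\Phi(\tz)=\E_{P_{W|\tZ=\tz}}\Big[\big\|e^{\imath(W,\bS|\tz)}\big\|_\alpha\Big].
\end{equation}
For finite $\cW$, we have $\Phi(\tz)=\sum_w\|A(\{w\}|\bz(\bS))\|_\alpha$. In general, by martingale convergence,
\begin{equation}\label{eq:partition}
\Phi(\tz)=\lim\sum_{E}\|A(E|\bz(\bS))\|_\alpha
\end{equation}
along any refining sequence of finite partitions $\{E\}$ that generates the $\sigma$-algebra of $\cW$. The conditional maximal leakage is the logarithm of the essential supremum of $\Phi(\tZ)$, with $\|\cdot\|_\alpha$ replaced by the maximum over $\bS$.

Since $\E_{P_{\bS}}[e^{\imath}]=1$, H\"older's inequality gives $\E_{P_{\bS}}[e^{\imath}e^{\beta\imath}]\le\|e^\imath\|_\alpha$. Hence, $\E[e^{\beta\imath}]\le\E[\Phi(\tZ)]\le e^{\beta\sI_\alpha}$ under the joint distribution, and
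\begin{equation}\label{eq:tail}
\Prob\left[\imath(W,\bS|\tZ)\ge\sI_\alpha(A,P_Z)+\frac1\beta\log\frac1\delta\right]\le\delta.
\end{equation}
The same argument applies to $\imath(W,\bZ)$ and Sibson's $\alpha$-mutual information $I_\alpha(\bZ;W)$.

\paragraph*{Useful Results}
If $P\ll Q$, then, for every event $\cE$ and every $\gamma\in\mathbb R$~\cite[Sec.~II]{HD},
\begin{equation}\label{eq:converse}
P[\cE]\le P\left[\log\frac{dP}{dQ}>\gamma\right]+e^\gamma Q[\cE].
\end{equation}
If $E,E'\subseteq\{0,1\}^n$ are at Hamming distance at least $\zeta n$, then
\begin{equation}\label{eq:conc}
P_{\bS}[E]\,P_{\bS}[E']\le e^{-\zeta^2n}.
\end{equation}
This follows by applying McDiarmid's inequality~\cite{McD} to both tails of the distance from $\bS$ to $E$. We also use Ramsey's theorem~\cite{Ramsey}: if the $m$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite set has all of its $m$-element subsets of the same color.

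Finally, we call $\Pi(x,x')=\int\phi_t(x)\phi_t(x')\,d\mu(t)$ a \emph{Gram kernel}, where $\mu$ is $\sigma$-finite and $\phi$ is real and measurable. Products of Gram kernels are Gram kernels. If $\Pi$ is a bounded Gram kernel and $X,X'$ are i.i.d., then
\begin{equation}\label{eq:gram}
\E[\Pi(X,X')]=\int(\E[\phi_t(X)])^2\,d\mu(t)\ge0.
\end{equation}
For $a>0$, the kernel $(x+x')^{-a}=\Gamma(a)^{-1}\int_0^\infty t^{a-1}e^{-tx}e^{-tx'}dt$ is a Gram kernel on $(0,\infty)$.

\section{A Lower Bound for the Standard Setting}
We first show that, without conditioning, a bound on one moment of the information density cannot be converted cheaply into a bound on a higher moment. Let $\cZ=\{1,2,\dots\}\times\{0,1\}$ and $\cW=\{0,1,\dots\}$. The hypothesis $w$ predicts the label $1\{x>w\}$, and we use the $0$--$1$ loss. For $t\ge1$, let $\cP_{t,k}$ be the set of distributions for which some $w$ has zero population loss and
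\[
\E\big[\log^t(1/P_Z(Z))\big]\le k^t.
\]
For $t=1$, this means that $Z$ has entropy at most $k$.

This family is easy to learn with a small $t$th moment. The learner that outputs the largest of its $n$ instances with label $0$, or $0$ if there is none, has expected population loss at most $1/(n+1)$ by exchangeability. It satisfies $0\le\imath(W,\bZ)\le\sum_i\log(1/P_Z(Z_i))$, so that $\E^{1/t}[\imath^t]\le nk$. In particular, $\imath\le nk\delta^{-1/t}$ with probability at least $1-\delta$. The next theorem shows that this tail is unavoidable. Its use of Ramsey's theorem follows~\cite{ALMM,LM}.

\begin{thm}\label{thm:standard}
Let $t\ge1$, $k\ge4(t+3)$, and $N\le e^{k/8}$. Consider an $N$-sample learner with values in $\cW$ whose expected population loss is at most $1/4$ under every distribution in $\cP_{t,k}$. For every $\delta\in(0,1/8)$, there is a $P_Z\in\cP_{t,k}$ under which
\begin{equation}\label{eq:heavy}
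\Prob\left[\imath(W,\bZ)>\frac{k}{32\,\delta^{1/t}}\right]\ge\delta.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $\eta=1/(48N)$. Given $N+1$ distinct instances, single out one of them, $x$, and order and label the others to form a training set $\bz$. Color the set of $N+1$ instances by the list of the numbers $\lfloor\Prob[W<x\,|\,\bz]/\eta\rfloor$, where the possible choices are indexed through ranks. Ramsey's theorem gives a monochromatic set $h_1<h_2<\cdots$. For distinct instances from this set, $\Prob[W<x\,|\,\bz]$ is determined to within $\eta$ by the labels and the relative order of the instances.

For even $a$, call $[h_{a-1},h_{a+1})$ the window of $h_a$. The windows partition $[h_1,\infty)$. If the instances $x_1,\dots,x_N$ of $\bz$ are distinct points $h_a$ with even indices, we conclude the following.
\begin{enumerate}
\item The probability $\pi_i$ that $W$ lies in the window of $x_i$ is determined to within $2\eta$ by the labels and the relative order of $x_1,\dots,x_N$.
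\item The probability that $W\ge h_1$ lies in none of these $N$ windows is at most $(N+1)\eta$. Indeed, the uncovered set consists of at most $N+1$ intervals that contain no $x_i$, and each has probability at most $\eta$. For the unbounded interval, this follows by taking a limit.
\end{enumerate}

We now define $P_Z$. Let $\epsilon=8\delta$, $K=8N^2$, and $L=\lfloor\exp(k\epsilon^{-1/t}/2)\rfloor$. Split the first $K(L+1)$ points of $h_2,h_4,\dots$ into $K$ consecutive groups of equal size. Label the first $K/2$ groups $0$ and the others $1$. In each group, call one point heavy and the other $L$ points light. To draw a sample, choose a uniform group, and then take its heavy point with probability $1-\epsilon$ and a uniform light point otherwise. By Minkowski's inequality and $u\log^t(1/u)\le(t/e)^t$,
\[
\E^{1/t}\big[\log^t(1/P_Z(Z))\big]\le\log K+t+\epsilon^{1/t}\log L\le k.
\]
Hence, $P_Z\in\cP_{t,k}$.

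Every $w<h_1$ has population loss $1/2$, so $\Prob[W<h_1]\le1/2$. The event $\mathcal D$ that the $N$ samples come from distinct groups has probability at least $7/8$. By 2),
\[
\E\Big[1_{\mathcal D}\sum_i\pi_i\Big]\ge\frac38-(N+1)\eta.
\]
On $\mathcal D$, the groups determine the labels and the relative order. By 1), there are thus functions $\bar\pi_i$ of the groups alone with $|\pi_i-\bar\pi_i|\le2\eta$. Let $\cE$ be the event that $W$ lies in the window of a light point that occurs in $\bZ$. Since being light is independent of the groups,
\[
P_{W\bZ}[\cE]\ge\epsilon\,\E\Big[1_{\mathcal D}\sum_i(\bar\pi_i-2\eta)\Big]\ge\epsilon\left(\frac38-(5N+1)\eta\right)\ge\frac\epsilon4.
\]
On the other hand, $P_WP_{\bZ}[\cE]\le N\epsilon/(KL)\le\epsilon/(8L)$. Applying~\eqref{eq:converse} with $\gamma=\log L$, we get $\Prob[\imath(W,\bZ)>\log L]\ge\epsilon/8=\delta$. Finally, $\log L\ge k\epsilon^{-1/t}/4\ge k\delta^{-1/t}/32$.
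\end{IEEEproof}

Letting $\delta\to0$ in~\eqref{eq:heavy} shows that, for every such learner, all moments of order larger than $t$ are unbounded over $\cP_{t,k}$. By the unconditional version of~\eqref{eq:tail}, so is $I_\alpha(\bZ;W)$ for every $\alpha>1$. Even the bound in~\cite[Sec.~III-C]{HD} that uses the exact tail of the information density cannot improve on $k\delta^{-1/t}$ uniformly over this family.

\section{The Exact Price in the CMI Setting}
In the CMI setting, the exponential cost is replaced by the constant factor~\eqref{eq:r}. We prove the lower bound in Section~\ref{sec:lower}. We then establish the central inequality in Section~\ref{sec:ineq}, and use it in Section~\ref{sec:filter} to match the lower bound.

\subsection{A Problem That Requires the Factor $r_\alpha$}\label{sec:lower}
The hard problem is to recover a vector over a finite field from random linear disequations, a task studied in~\cite{Ivanyos}. A successful learner must output $w$ on many training sets that are consistent with $w$. Under pure noise such training sets are rare, but $\sI_\alpha$ gives them enough weight to matter.

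\begin{thm}\label{thm:lower}
Let $0<r<r_\alpha$. There is a $c_0>0$ such that, for all sufficiently large $n$, there are finite sets $\cZ$ and $\cW$, a loss with values in $\{0,1\}$, and a family $\cP$ of distributions with the following properties.
\begin{enumerate}
\item Some $n$-sample learner $A$ outputs a minimizer of the population loss with probability at least $1-e^{-c_0n}$ under every $P_Z\in\cP$. Moreover, $\sI(A,P_Z)\le2$ for every distribution $P_Z$ on $\cZ$.
\item Let $A'$ be any learner with $N\le rn$ samples that outputs a minimizer with probability at least $1/2$ under every $P_Z\in\cP$. Then, $\sI_\alpha(A',P_Z)\ge c_0n$ for some $P_Z\in\cP$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For a prime $q$, let
\[
a_q=\log\frac q{q-1},\qquad b_q=a_q-\log\left(1+\frac{1-\theta_\alpha}q\right)>0.
\]
As $q\to\infty$, we have $b_q/a_q\to\theta_\alpha$. Since $r\theta_\alpha<1$, we can fix $q$ and $\xi>0$ such that $rb_q\le(1-2\xi)a_q$. Let $d=\lfloor(1-\xi)a_qn/\log q\rfloor$, and set
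\[
\cW=\mathbb F_q^d,\qquad\cZ=\mathbb F_q^d\times\mathbb F_q,\qquad\ell(w,(x,y))=1\{\langle w,x\rangle=y\}.
\]
The family $\cP$ consists of the uniform distribution $P_{\mathrm u}$ on $\cZ$ and, for each $w$, the uniform distribution $P_w$ on $\{z:\ell(w,z)=0\}$. Under $P_{\mathrm u}$, every hypothesis is a minimizer. Under $P_w$, every $w'\ne w$ has population loss $1/q$, so $w$ is the only minimizer.

To prove 1), choose $\zeta\in(0,1/q)$ so small that $D(\mathrm{Bern}(\zeta)\|\mathrm{Bern}(1/q))>(1-\xi)a_q$. This is possible since the left-hand side tends to $a_q$ as $\zeta\to0$. Say that $w$ \emph{wins} if it makes no training error while every other hypothesis makes at least $\zeta n$ errors. The learner $A$ outputs the winner, or a fixed hypothesis if there is none. Under $P_w$, the Chernoff bound and a union bound over the $q^d\le e^{(1-\xi)a_qn}$ hypotheses show that $w$ wins except with exponentially small probability.

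Now fix any supersample $\tz$. Let $E_w$ be the set of selections for which $w$ wins, and let $p_w=P_{\bS}[E_w]$. Distinct sets $E_w$ are at Hamming distance at least $\zeta n$. Assign each $E_w$ to one of two classes by a fair coin, apply~\eqref{eq:conc} to the two unions, and average over the coins. This gives $\sum_{w\ne w'}p_wp_{w'}\le4e^{-\zeta^2n}$. The left-hand side is at least $\tau^2$, where $\tau=\sum_wp_w-\max_wp_w$. We can describe $W$ by stating whether there is no winner, the most likely winner, or another winner, and naming the winner in the last case. Hence,
\[
H(W|\tZ=\tz)\le\log3+\tau d\log q\le\log3+2e^{-\zeta^2n/2}a_qn\le2
\]
for large $n$. This bounds the CMI under every distribution.

To prove 2), let $P_Z=P_{\mathrm u}$ and fix $w$. Write $g_w=A'(\{w\}|\bZ(\bS))$, and let $\mathcal K$ be the event that $w$ makes no training error. Let $M$ be the number of supersample pairs in which $w$ errs on exactly one member. Given $\tZ$, the event $\mathcal K$ has probability $0$ or $2^{-M}$. By H\"older's inequality,
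\[
\|g_w\|_\alpha\ge2^{\beta M}\,\E_{P_{\bS}}[g_w1_{\mathcal K}].
\]
On $\mathcal K$, the number $M$ equals the number of errors of $w$ on the ghost samples. The latter is $\mathrm{Bin}(N,1/q)$ and independent of $\bZ(\bS)$. Also, given $\mathcal K$, the training set has distribution $P_w^N$. Since $2^\beta-1=1-\theta_\alpha$,
\[
\E\big[\|g_w\|_\alpha\big]\ge\left(1+\frac{2^\beta-1}q\right)^{N}\left(1-\frac1q\right)^{N}\cdot\frac12=\frac12e^{-Nb_q}.
\]
Summing over $w$ and applying Jensen's inequality in~\eqref{eq:Ialpha}, we obtain
\[
\beta\,\sI_\alpha(A',P_{\mathrm u})\ge d\log q-Nb_q-\log2\ge\xi a_qn-\log(2q).
\]
Both claims follow for a sufficiently small $c_0$.
\end{IEEEproof}

\begin{remark}[Conditional maximal leakage]\label{rem:leak}
Take $q=2$ and $\xi=1/2$ in the construction, so that $d=\lfloor n/2\rfloor$. The proof of 1) is unchanged. Let $A'$ succeed as in 2), but with an arbitrary number $N$ of samples. Consider the supersample with pairs $((x_i,0),(x_i,1))$, where the $x_i$ are independent and uniform. Every labeling of $x_1,\dots,x_N$ can be selected, so $\max_{\bS}g_w$ has mean at least $1/2$ for each $w$. All supersamples have positive probability under $P_{\mathrm u}$. Hence, the conditional maximal leakage is at least $(d-1)\log2$, however large $N$ is.
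\end{remark}

\subsection{An Inequality for Subsampling at Rates Below $\theta_\alpha$}\label{sec:ineq}
The constant $\theta_\alpha$ enters the upper bound through the following lemma. The kernel $\Lambda$ takes both signs, but the lemma implies that its mean at two bounded i.i.d.\ arguments is nonnegative.

\begin{lem}\label{lem:kernel}
Let $\vartheta=\theta_\alpha$ and $c=\alpha\vartheta$. For $y,y'\ge0$, let
\[
\Lambda(y,y')=\left(1-\vartheta+\vartheta\,\frac{y+y'}2\right)^{\alpha}-\frac{y^c+y'^c}2.
\]
There is a Gram kernel $\Pi$, bounded on bounded sets, such that $\Lambda\ge\Pi$.
\end{lem}
\begin{IEEEproof}
As a function of $1/\alpha\in[0,1]$, the quantity $c=2\log2\int_0^12^{-u/\alpha}du$ is convex and decreases from $2\log2$ to $1$. Together with $1-\vartheta=2^\beta-1\ge\beta\log2$, this gives
\begin{equation}\label{eq:c}
0<c-1\le(2\log2-1)\beta,\qquad c+\vartheta\le2.
\end{equation}
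Put $b=\vartheta(y-1)/2$ and $b'=\vartheta(y'-1)/2$. Then, $\Lambda(y,y')=\sigma(y)+\sigma(y')+\Delta(b,b')$, where
\begin{align*}
\sigma(y)&=(1+b)^\alpha-\frac{1+y^c}2,\\
\Delta(b,b')&=\alpha(\alpha-1)\int_0^b\!\!\int_0^{b'}(1+u+u')^{\alpha-2}\,du'\,du.
\end{align*}

We first show that $\sigma\ge0$. We have $\sigma(1)=0$, and $\sigma(0)=0$ because $(1-\vartheta/2)^\alpha=1/2$. The derivative of $\sigma$ has the sign of $1+b-y^\nu$, where $\nu=(c-1)/(\alpha-1)$. By~\eqref{eq:c}, $0<\nu\le\vartheta/2$. Thus, $1+b-y^\nu$ is convex in $y$, and it vanishes at $y=1$ with nonnegative slope. It follows that $\sigma$ first increases and then decreases on $[0,1]$, and that it increases on $[1,\infty)$. Hence, $\sigma\ge0$.

If $\alpha\le2$, then $((\frac12+u)+(\frac12+u'))^{\alpha-2}$ is a Gram kernel on $[-\vartheta/2,\infty)$. So is its integral $\Delta$, and we take $\Pi=\Delta$.

For $\alpha>2$, we construct a kernel of rank one from three estimates.

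\emph{At least one argument is at most $1$.} Let $d\mu(u)=(1+u)^{\alpha-2}du$. With respect to $\mu\otimes\mu$, the integrand of $\Delta$ is
\[
\left(1-\frac u{1+u}\cdot\frac{u'}{1+u'}\right)^{\alpha-2}.
\]
As $u'$ moves from $0$ to $-\vartheta/2$, this decreases if $u<0$ and increases if $u>0$. For $y'\le1$, let $\chi(y')=\mu([b',0])/\mu([-\vartheta/2,0])\in[0,1]$. We compare the $\mu$-averages over $[b',0]$ and $[-\vartheta/2,0]$, noting that the oriented double integral is nonnegative for $b\le0$ and nonpositive for $b\ge0$. In both cases, $\Delta(b,b')\ge\chi(y')\Delta(b,-\vartheta/2)$. Since $\sigma\ge0$ and $\sigma(0)=0$,
\begin{equation}\label{eq:reduce}
\Lambda(y,y')\ge\chi(y')\Lambda(y,0),\qquad y\ge0,\ y'\le1.
\end{equation}
Using this twice, we get
\begin{equation}\label{eq:small}
\Lambda(y,y')\ge\chi(y)\chi(y')(1-\vartheta)^\alpha,\qquad y,y'\le1.
\end{equation}

\emph{Both arguments are at least $1$.} Since $\alpha>2$ and $1<c<2$, the second-order Taylor polynomials bound $(1+b+b')^\alpha$ from below and $y^c$ from above. Hence, by~\eqref{eq:c},
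\begin{equation}\label{eq:large}
\Lambda(y,y')\ge\frac c8(2-c-\vartheta)(y-y')^2+\frac{c(1-\vartheta)}2(y-1)(y'-1)\ge\frac{c(1-\vartheta)}2(y-1)(y'-1).
\end{equation}

\emph{The value $\Lambda(y,0)$ for $y\ge1$.} Let $\lambda=2^\beta=2-\vartheta$ and $\rho=2^{1/\alpha}-1=\vartheta/\lambda$. Then, $-2\Lambda(y,0)=y^c-(1+\rho(y-1))^\alpha$, which vanishes at $y=1$. We have $1+\rho(y-1)\ge y^\rho$ and, by~\eqref{eq:c}, $\rho(\alpha-1)\ge\beta\log2\ge\frac74(c-1)$. With $x=y^{c-1}\ge1$, the derivative of $-2\Lambda(y,0)$ is therefore at most $c(x-x^{7/4}/\lambda)$.

The concave function $x-x^{7/4}/\lambda$ equals $1-1/\lambda$ at $x=1$. If $\lambda\le7/4$, this is its maximum on $[1,\infty)$. Otherwise, its slope is at most $1/8$ and its maximizer is at most $(8/7)^{4/3}<6/5$. The maximum then exceeds $1-1/\lambda\ge3/7$ by at most $1/40$. In both cases, it is at most $1.06(1-1/\lambda)=1.06(1-\vartheta)/\lambda$. Thus,
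\begin{equation}\label{eq:mixed}
-\Lambda(y,0)\le0.53\,\frac{c(1-\vartheta)}\lambda(y-1)\le\sqrt{\frac{c(1-\vartheta)^{\alpha+1}}2}\,(y-1).
\end{equation}
The last step amounts to $2(0.53)^2c\le\lambda^2(1-\vartheta)^{\alpha-1}$. Here, the left-hand side is less than $0.78$. Since $\lambda=(1+\rho)^{\alpha-1}$ and $1-\vartheta=(1-\rho)/(1+\rho)$, the right-hand side is
\[
(1-\rho^2)^{\alpha-1}\ge1-\frac{\alpha-1}{\alpha^2}(\alpha\rho)^2\ge1-(\sqrt2-1)^2>0.82,
\]
where we used that $\alpha\rho$ decreases in $\alpha$.

Now set $\phi(y)=-\chi(y)(1-\vartheta)^{\alpha/2}$ for $y\le1$, and $\phi(y)=\sqrt{c(1-\vartheta)/2}\,(y-1)$ for $y\ge1$. By~\eqref{eq:reduce}--\eqref{eq:mixed}, $\Lambda(y,y')\ge\phi(y)\phi(y')$ for all $y,y'\ge0$.
\end{IEEEproof}

We next turn Lemma~\ref{lem:kernel} into a statement about $N$ samples. Fix $\theta\in(0,\theta_\alpha)$, and let
\begin{equation}\label{eq:p}
p=\frac{1}{1-\theta/\theta_\alpha}\left(1+\frac{\log(2/\theta)}{1-\theta_\alpha}\right)>1.
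\end{equation}
Let $\cZ_*=\cZ\cup\{*\}$, where $*$ denotes an erasure. Let $\bJ\in\{0,1\}^N$ have i.i.d.\ $\mathrm{Bern}(\theta)$ entries, independent of $(\tZ,\bS)$. For $\bz\in\cZ^N$, we obtain $\bz^{\bJ}\in\cZ_*^N$ by erasing the entries with $J_i=0$. For $f:\cZ_*^N\to[0,\infty)$, define
\[
\sG f(\bz)=\E_{P_{\bJ}}^{\,p}\big[f(\bz^{\bJ})^{1/p}\big],\qquad
\sH f(\tz)=\E_{P_{\bS}P_{\bJ}}\big[f(\bz(\bS)^{\bJ})\big].
\]
Thus, $\sG f$ is a power mean over subsamples of the training set, whereas $\sH f$ is an ordinary mean that does not depend on the selection.

\begin{thm}\label{thm:ineq}
Let $0<\theta<\theta_\alpha$, and let $p$ be as in~\eqref{eq:p}. For every $N$, every $P_Z$, and all measurable $g,f:\cZ_*^N\to(0,\infty)$ that are bounded and bounded away from zero,
\begin{equation}\label{eq:ineq}
\E\left[\frac{\sG g(\bZ(\bS))^\alpha}{\sH f(\tZ)^{\alpha-1}}\right]\le\E\left[\frac{g(\bZ(\bS)^{\bJ})^\alpha}{f(\bZ(\bS)^{\bJ})^{\alpha-1}}\right].
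\end{equation}
\end{thm}
\begin{IEEEproof}
Write $\vartheta=\theta_\alpha$, $\tau=\theta/\vartheta$, and $y_1=(2/\theta)^{1/(1-\vartheta)}$, so that $p(1-\tau)=1+\log y_1$. For $y>0$, let $G(y)=(1-\theta+\theta y^{1/p})^p$ and $\hat y=1-\tau+\tau y$. We claim that
\begin{equation}\label{eq:G}
G(y)\le\hat y^{\vartheta}\quad\text{for }y\le y_1,\qquad G(y)\le\frac{\theta y}2\quad\text{for }y\ge y_1.
\end{equation}
As functions of $x=\log y$, both $\log G(y)$ and $\vartheta\log\hat y$ vanish at $x=0$. Their derivatives are
\[
\frac\theta{1+(1-\theta)(e^{-x/p}-1)}\qquad\text{and}\qquad\frac\theta{1+(1-\tau)(e^{-x}-1)}.
\]
For $x\le0$, we have $0\le e^{-x/p}-1\le(e^{-x}-1)/p\le(1-\tau)(e^{-x}-1)$, so the first derivative is the larger one. For $0\le x\le\log y_1$,
\[
0\le1-e^{-x/p}\le\frac xp\le(1-\tau)\frac x{1+x}\le(1-\tau)(1-e^{-x}),
\]
so it is the smaller one. This proves the first part of~\eqref{eq:G}. The second part follows because $G(y)/y$ is decreasing and $G(y_1)\le y_1^\vartheta=\theta y_1/2$.

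Now let $N=1$. By homogeneity, we may assume that $g(*)=1$. For a pair $(z,z')$, put $y=g(z)$ and $y'=g(z')$. Then,
\[
\sH g(z,z')=1-\theta+\theta\,\frac{y+y'}2=1-\vartheta+\vartheta\,\frac{\hat y+\hat y'}2.
\]
With $\Pi$ as in Lemma~\ref{lem:kernel}, we have
\begin{equation}\label{eq:pointwise}
\sH g(z,z')^\alpha-\frac{\sG g(z)^\alpha+\sG g(z')^\alpha}2\ge\Pi(\hat y,\hat y')\,1\{y\le y_1\}\,1\{y'\le y_1\}.
\end{equation}
Indeed, if $y,y'\le y_1$, the left-hand side is at least $\Lambda(\hat y,\hat y')$ by~\eqref{eq:G}. Otherwise, both $G(y)$ and $G(y')$ are at most $\theta\max\{y,y'\}/2\le\sH g(z,z')$.

The right-hand side of~\eqref{eq:pointwise} is a bounded Gram kernel in $(z,z')$. So is the positive kernel $(\sH f)^{1-\alpha}$, because $\sH f(z,z')=v(z)+v(z')$ with $v(z)=((1-\theta)f(*)+\theta f(z))/2$. We multiply~\eqref{eq:pointwise} by $(\sH f)^{1-\alpha}$ and average over i.i.d.\ $Z,Z'$. By~\eqref{eq:gram} and symmetry,
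\[
\E\left[\frac{\sG g(Z)^\alpha}{\sH f(Z,Z')^{\alpha-1}}\right]\le\E\left[\frac{\sH g(Z,Z')^\alpha}{\sH f(Z,Z')^{\alpha-1}}\right]\le\E\big[\sH(g^\alpha f^{1-\alpha})(Z,Z')\big].
\]
The last step is H\"older's inequality for the average $\sH$. This proves~\eqref{eq:ineq} for $N=1$.

For general $N$, the operators $\sG$ and $\sH$ are compositions of their one-coordinate versions. Let $g_i$ and $f_i$ result from applying these to the first $i$ coordinates of $g$ and $f$, respectively. We evaluate them at the entries of $\bZ(\bS)^{\bJ}$ in the remaining coordinates. The case $N=1$, applied to coordinate $i$ conditionally on all other coordinates, gives $\E[g_i^\alpha f_i^{1-\alpha}]\le\E[g_{i-1}^\alpha f_{i-1}^{1-\alpha}]$. Chaining these $N$ inequalities completes the proof.
\end{IEEEproof}

We will use~\eqref{eq:ineq} only with $g=f$. Allowing two functions is what makes the last step of the proof possible.

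\subsection{A Filter That Attains the Factor $r_\alpha$}\label{sec:filter}
Let $A$ be an $n$-sample learner, and let $N>n$, $\theta\in(0,1)$, and $k>0$. On input $\bZ\in\cZ^N$, the \emph{filtered learner} $A_{\theta,k}$ proceeds as follows.
\begin{enumerate}
\item Draw $\bJ$, and keep the samples with $J_i=1$.
\item If fewer than $n$ samples are kept, set $V=\bot$. Otherwise, draw $n$ of the kept samples uniformly without replacement, run $A$ on them in the order drawn, and call the result $V$.
\item Output $V$ if $D(P_{\bJ|V\bZ}\|P_{\bJ})\le k$, and output $\bot$ otherwise.
\end{enumerate}
Here, $\bot\notin\cW$ denotes a refusal to answer, and $P_{\bJ|V\bZ}$ is the posterior of $\bJ$ at the realized $(V,\bZ)$. This posterior is determined by the kernel $A$, so the filter needs no knowledge of $P_Z$. Replacing $\bot$ by a fixed hypothesis does not increase $\sI_\alpha$, by~\eqref{eq:partition} and the triangle inequality.

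To show that the filter rarely refuses, we must compare an unstructured subsample with the paired selection that defines the CMI. We do this by exposing indices one at a time, as is common in entropy arguments for card shuffling~\cite{Morris}.

\begin{lem}\label{lem:subset}
Let $N>n$ and $m=\lceil N/n\rceil$. Let $\bZ\sim P_Z^N$, and let $U$ be an independent, uniform $n$-element subset of $\{1,\dots,N\}$. Let $W$ be the output of $A$ on the samples indexed by $U$, taken in uniformly random order. Then,
\[
I(W;U|\bZ)\le4(m+1)\,\sI(A,P_Z).
\]
\end{lem}
\begin{IEEEproof}
Let $\bar A$ be the learner that permutes its input at random and then runs $A$. By convexity of the mutual information in the channel, $\sI(\bar A,P_Z)\le\sI(A,P_Z)$. For $\bar A$ in the CMI setting, let $C_s=I(W;S_{s+1}|\tZ,S_1,\dots,S_s)$, so that $\sum_{s=0}^{n-1}C_s=\sI(\bar A,P_Z)$.

We may assume that $N=mn$. Indeed, the case of a smaller $N$ arises by conditioning on a uniform set of $mn-N$ indices outside $U$, and by the chain rule this cannot increase the information.

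List $U$ as $i_1,\dots,i_n$ and its complement as $j_1,\dots,j_{N-n}$, in fresh uniformly random orders. Expose $i_1$, then the next $m-1$ of the $j$'s, then $i_2$, and so on, stopping after $i_n$. By the chain rule, $I(W;U|\bZ)$ is at most the sum, over all steps, of the expected relative entropy between two distributions of the next index. The first is its distribution given $W$, $\bZ$, and the exposed indices. The second is the uniform distribution $u$ on the unexposed indices.

Consider a step before which $i_1,\dots,i_s$ and $j_1,\dots,j_t$ are exposed, so that $s<n$ and $t\le(m-1)s$. Let $\pi$ and $\pi'$ be the distributions of $i_{s+1}$ and $j_{t+1}$ given $W$, $\bZ$, and these indices. Then,
\[
u=\omega\pi+(1-\omega)\pi',\qquad\omega=\frac{n-s}{N-s-t}\le\frac1m\le\frac12,
\]
and $\omega=1/m$ if the step exposes $i_{s+1}$. Let $T=\sum(\pi-\pi')^2/(\pi+\pi')$. We bound the relative entropy by the $\chi^2$ divergence and use $u\ge\omega(\pi+\pi')$ to get
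\begin{equation}\label{eq:steps}
D(\pi\|u)\le T/\omega,\qquad D(\pi'\|u)\le\omega T.
\end{equation}

We claim that $\E[T]\le4C_s$. At least $n-s$ of the $j$'s are unexposed. For $l=1,\dots,n-s$, interchange $i_{s+l}$ and $j_{t+l}$ according to an independent fair bit $B_l$. Let $\Sigma$ be the resulting list of all $N$ indices. It contains the exposed indices, as well as an entry that equals $i_{s+1}$ or $j_{t+1}$ according to $B_1$. Hence, $I(B_1;W,\bZ,\Sigma)$ is at least the expected Jensen--Shannon divergence between $\pi$ and $\pi'$. By Pinsker's inequality for the posterior of $B_1$, that divergence is at least $T/4$.

On the other hand, $\Sigma$, $\bZ$, and the bits $B_l$ are independent. Given $\Sigma$, the hypothesis $W$ is the output of $\bar A$ on $s$ specified samples and on one member, chosen by $B_l$, of each of $n-s$ specified pairs. Therefore, $I(B_1;W,\bZ,\Sigma)=I(B_1;W|\bZ,\Sigma)=C_s$, and the claim follows.

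Each value of $s$ occurs in one step that exposes an $i$, and in at most $m-1$ steps that expose a $j$. By~\eqref{eq:steps}, these steps contribute at most $4(m+1)C_s$. Summing over $s$ proves the lemma.
\end{IEEEproof}

We can now state both guarantees of the filter. The first one requires no assumption on $A$ or $P_Z$.

\begin{thm}\label{thm:filter}
Let $0<\theta<\theta_\alpha$, and let $p$ be as in~\eqref{eq:p}. For every $n$-sample learner $A$, every $N>n$, every $k>0$, and every $P_Z$,
\begin{equation}\label{eq:filterinfo}
\sI_\alpha(A_{\theta,k},P_Z)\le\frac\alpha{\alpha-1}\log\left(1+e^{(p-1)k}\right).
\end{equation}
Furthermore, the output distributions of $A$ under $P_Z^n$ and of $A_{\theta,k}$ under $P_Z^N$ are at total variation distance at most
\begin{equation}\label{eq:filtertv}
\Prob[\mathrm{Bin}(N,\theta)<n]+\frac{\log2+4(\lceil N/n\rceil+1)\,\sI(A,P_Z)}k.
\end{equation}
\end{thm}
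\begin{IEEEproof}
Given $(\bZ,\bJ)$, the distribution of $V$ depends only on $\bZ^{\bJ}$. For a measurable $E\subseteq\cW$, we can thus write $\Prob[V\in E|\bZ,\bJ]=f_E(\bZ^{\bJ})$. Fix $\bz$, let $Q=P_{V|\bZ=\bz}$, and let $L_{\bJ}$ be the density of $P_{V|\bZ=\bz,\bJ}$ with respect to $Q$. Then, $L_{\bJ}(w)$ is also the density of the posterior of $\bJ$ given $V=w$ with respect to $P_{\bJ}$. If $w$ passes the test in step 3), Jensen's inequality gives
\[
\E_{P_{\bJ}}\big[L_{\bJ}(w)^{1/p}\big]=\E_{P_{\bJ|V=w,\bZ=\bz}}\big[L_{\bJ}(w)^{1/p-1}\big]\ge e^{-(1-1/p)k}.
\]
By Minkowski's inequality in $L^p(Q)$, we conclude that
\begin{equation}\label{eq:dominate}
A_{\theta,k}(E|\bz)\le e^{(p-1)k}\int_E\E_{P_{\bJ}}^{\,p}\big[L_{\bJ}^{1/p}\big]\,dQ\le e^{(p-1)k}\,\sG f_E(\bz).
\end{equation}

Let $E_1,\dots,E_M$ be a measurable partition of $\cW$, let $\epsilon>0$, and set $f_l=f_{E_l}+\epsilon/M$. Then, $\sum_lf_l\le1+\epsilon$, and hence $\sum_l\sH f_l\le1+\epsilon$. By H\"older's inequality,
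\[
\Big(\sum_l\|\sG f_l(\bz(\bS))\|_\alpha\Big)^\alpha\le(1+\epsilon)^{\alpha-1}\sum_l\frac{\E_{P_{\bS}}[\sG f_l(\bz(\bS))^\alpha]}{\sH f_l(\tz)^{\alpha-1}}.
\]
By Theorem~\ref{thm:ineq} with $g=f=f_l$, the mean of the right-hand side over $\tZ$ is at most
\[
(1+\epsilon)^{\alpha-1}\sum_l\E\big[f_l(\bZ(\bS)^{\bJ})\big]\le(1+\epsilon)^\alpha.
\]
We combine this with~\eqref{eq:dominate}, let $\epsilon\to0$, and refine the partition using~\eqref{eq:partition} and Fatou's lemma. The output $\bot$ contributes at most $1$ to $\Phi$. Hence, $\E^{1/\alpha}[\Phi(\tZ)^\alpha]\le1+e^{(p-1)k}$, which is~\eqref{eq:filterinfo}.

To prove~\eqref{eq:filtertv}, let $F$ be the indicator that at least $n$ samples are kept. Given $F=1$, the set $U$ of indices passed to $A$ is uniform and independent of $\bZ$. In this case, $V$ has the output distribution of $A$, and it is conditionally independent of $\bJ$ given $(U,\bZ)$. By Lemma~\ref{lem:subset},
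\[
\E\big[D(P_{\bJ|V\bZ}\|P_{\bJ})\big]=I(V;\bJ|\bZ)\le H(F)+I(V;U|\bZ,F=1)\le\log2+4(\lceil N/n\rceil+1)\,\sI(A,P_Z).
\]
The total variation distance is at most the probability that $F=0$ or that the test fails. Markov's inequality now gives~\eqref{eq:filtertv}.
\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:filter} together locate the threshold.

\begin{cor}\label{cor:main}
Let $\alpha>1$, $r>r_\alpha$, and $\eta\in(0,1)$. There are constants $C$ and $n_0$, depending only on $(\alpha,r,\eta)$, with the following property. For every learner $A$ with $n\ge n_0$ samples and every $\kappa\ge0$, there is a learner $A'$ with $\lceil rn\rceil$ samples such that:
\begin{enumerate}
\item $\sI_\alpha(A',P_Z)\le C(\kappa+1)$ for every $P_Z$;
\item whenever $\sI(A,P_Z)\le\kappa$, the output distributions of $A$ and $A'$ are within $\eta$ in total variation.
\end{enumerate}
For $r<r_\alpha$, this statement is false, even if $\kappa=2$, $\eta=1/3$, and the bound in 1) is relaxed to $o(n)$.
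\end{cor}
\begin{IEEEproof}
For $r>r_\alpha$, choose $\theta\in(1/r,\theta_\alpha)$ and $N=\lceil rn\rceil$. By Hoeffding's inequality, the first term in~\eqref{eq:filtertv} is at most $e^{-2N(\theta-1/r)^2}$, which is at most $\eta/2$ for $n\ge n_0$. We apply Theorem~\ref{thm:filter} with $k=2(\log2+4(\lceil r\rceil+1)\kappa)/\eta$.

For $r<r_\alpha$, apply Theorem~\ref{thm:lower} with some $r'\in(r,r_\alpha)$, and let $A$ be the learner that it provides. For large $n$, any $A'$ that satisfies 2) uses at most $r'n$ samples and finds a minimizer with probability at least $1/2$. Hence, $\sI_\alpha(A',P_Z)\ge c_0n$ for some $P_Z$.
\end{IEEEproof}

By 2), the learner $A'$ inherits every accuracy guarantee of $A$, at the cost of an additional failure probability $\eta$. This cost does not enter the generalization bound. By~\eqref{eq:HD}, for every $P_Z$, every loss with values in $[0,1]$, and every $\delta$, however small compared to $\eta$, the learner $A'$ satisfies
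\[
|\widehat{\mathrm{gen}}|=O\left(\sqrt{\frac{\kappa+\log(2/\delta)}n}\right)
\]
with probability at least $1-\delta$. Similarly, \eqref{eq:tail} shows that its conditional information density has an exponential tail beyond $C(\kappa+1)$. This is the kind of improvement that Theorem~\ref{thm:standard} rules out in the standard setting.

\section{Conclusion}
We have determined how far the higher-order bounds of Hellstr\"om and Durisi can be improved by redesigning the learner. In the CMI setting, small Shannon information can be converted into small conditional $\alpha$-mutual information, and the critical ratio of sample sizes is $1/(2-2^{1-1/\alpha})$. The conditional maximal leakage cannot be reached at any ratio. In the standard setting, even a slight increase in the order of the controlled moment can take exponentially many samples.

Three questions remain open. We have not settled the boundary case $r=r_\alpha$. We have not optimized the constant $C$, and our value diverges as $r$ approaches $r_\alpha$. Finally, the filter evaluates a posterior over $2^N$ subsamples, and we do not know whether a computationally efficient procedure can attain the same ratio.

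\begin{thebibliography}{99}
\bibitem{SZ} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Proc. COLT}, 2020.
\bibitem{HD} F.~Hellstr\"om and G.~Durisi, ``Generalization bounds via information density and conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2020, arXiv:2005.08044.
\bibitem{RZ} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{EGI} A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{TH} M.~Tomamichel and M.~Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' \emph{IEEE Trans. Inf. Theory}, 2018.
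\bibitem{EWG} A.~R. Esposito, D.~Wu, and M.~Gastpar, ``On conditional Sibson's $\alpha$-mutual information,'' in \emph{Proc. ISIT}, 2021.
\bibitem{LFG} Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.
\bibitem{BMNSY} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff, ``Learners that use little information,'' in \emph{Proc. ALT}, 2018.
\bibitem{HDMR} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy, ``Towards a unified information-theoretic framework for generalization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{LM} R.~Livni and S.~Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{ADHLR} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy, ``Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing,'' in \emph{Proc. ICML}, 2024.
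\bibitem{HW} S.~Hanneke and J.~Wang, ``The optimal information complexity of VC learning,'' arXiv:2610.10600, 2026.
\bibitem{Bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell, ``Stability is stable: Connections between replicability, privacy, and adaptive generalization,'' in \emph{Proc. STOC}, 2023.
\bibitem{PNG} A.~Pradeep, I.~Nachum, and M.~Gastpar, ``Finite Littlestone dimension implies finite information complexity,'' in \emph{Proc. ISIT}, 2022.
\bibitem{DL} C.~Dwork and J.~Lei, ``Differential privacy and robust statistics,'' in \emph{Proc. STOC}, 2009.
\bibitem{NW} C.~Nair and Y.~N. Wang, ``Evaluating hypercontractivity parameters using information measures,'' in \emph{Proc. ISIT}, 2016.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\bibitem{Ramsey} F.~P. Ramsey, ``On a problem of formal logic,'' \emph{Proc. London Math. Soc.}, 1930.
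\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran, ``Private PAC learning implies finite Littlestone dimension,'' in \emph{Proc. STOC}, 2019.
\bibitem{Ivanyos} G.~Ivanyos, ``On solving systems of random linear disequations,'' \emph{Quantum Inf. Comput.}, 2008.
\bibitem{Morris} B.~Morris, ``Improved mixing time bounds for the Thorp shuffle and $L$-reversal chain,'' \emph{Ann. Probab.}, 2009.
\end{thebibliography}

\end{document}
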